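# DISTILLATION FROM PARTIALLY EXPERT TEACHERS: A SHORT PROOF OF THE SGD BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Knowledge Distillation (KD), a teacher that is accurate on only part of the input space can lower the gradient noise of the student while shifting the point to which it converges. Anonymous (2027) quantified this trade-off with a convergence bound for Stochastic Gradient Descent (SGD). We give a short, self-contained proof of that bound. Its one geometric ingredient is that, along every ray from a minimizer, the square root of the excess risk has slope between two constants. This follows from a single chain of three inequalities, and it controls both the shift of the minimizer and the noise that the shift creates. The simpler argument also proves more: it needs no Lipschitz assumption on the gradient, it allows soft mixtures of label and teacher, and it reduces the coefficient of the teacher bias by a condition number.

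## 1 INTRODUCTION

Knowledge Distillation (KD) (Hinton et al., 2015) trains a student on the predictions of a teacher, which can be read as estimates of the Bayes Class Probabilities (BCPs) (Menon et al., 2021). A *partially expert teacher (PET)* is one whose estimates have input-dependent bias and noise. Anonymous (2027), hereafter *the source paper*, studies Stochastic Gradient Descent (SGD) when each input is supervised either by its label or by a PET. Its main theorem bounds the expected squared distance to the true risk minimizer by the sum of a decaying term, a noise term, and a bias term. A risk bound and a rule for choosing the supervision of each input follow from it.

The theorem differs from standard SGD bounds because it involves two minimizers. SGD contracts toward the minimizer of the distillation risk, whereas the error and the noise are measured at the minimizer of the true risk. The source paper connects the two points by two separate arguments, one based on a gradient error bound and the other on an additional Lipschitz assumption. It then evaluates the noise by a matrix calculation. We show that one scalar estimate makes both connections, and that the noise needs no matrix algebra.

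**Contributions** We prove Theorems 1 and 2 of the source paper at full strength, using none of its lemmas and no result from optimization theory.

- **A simpler proof.** A slope estimate along rays replaces both connecting arguments. The main theorem then follows from one expansion of the SGD step.
- **Fewer assumptions.** The Lipschitz assumption is removed, and the distillation weight may take any value in $[0,1]$ rather than only $0$ or $1$.
- **A smaller bound.** The decaying and noise terms are unchanged. The bias coefficient decreases by a factor of at least $4\min\{L,\mathcal L\}/\mu$, in the notation of Section 3.1.

## 2 RELATED WORKS

**Theoretical Analysis of KD** Safaryan et al. (2023) interpret distillation as partial variance reduction. Morad et al. (2026) bound the SGD error for teachers that output the BCPs with zero-mean noise, and Xie et al. (2026) compare asymptotic covariances in generalized linear models. In the last two analyses, distillation does not move the minimizer. Dao et al. (2021) allow a biased teacher and bound the excess risk through the theory of biased SGD. The model and the theorem considered here are due to the source paper, which contains the only earlier proof known to us.

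**SGD under Expected Smoothness** Our expansion of one SGD step is that of Gower et al. (2019, Theorem 3.1); see also Garrigos & Gower (2023). Their theorem measures noise and distance at the minimizer of the training objective, so it does not address the second minimizer. We retain from the source paper the idea of applying expected smoothness again at the true minimizer, as well as the final triangle inequality.

**Growth Conditions** The quadratic bounds in our Proposition 1 are not new. The lower bound appears in Necoara et al. (2019) for convex functions and in Hinder et al. (2020) without convexity. Guille-Escuret et al. (2020) catalogue implications of this kind for both lower and upper bounds. Differentiating the square root of the optimality gap is a device going back to Łojasiewicz, which Karimi et al. (2016) use along a gradient flow. We use it along a straight line, where it gives both bounds together. Our contribution is to show that this one estimate supplies all the geometry that the distillation theorem requires.

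## 3 ANALYSIS OF SGD WITH A PARTIALLY EXPERT TEACHER

We recall the setting, state the results, and compare the argument with the original one. Appendix A lists the elementary facts used, and Appendix B contains the complete proofs.

### 3.1 KD Setup

**Learning Framework** Let $(x,y)\sim\mathcal P$, where $y$ is a one-hot label over $K$ classes. The BCP vector $p(x):=\mathbb E[y\mid x]$ has positive entries. The student $\phi_\theta(x)$ is a probability vector that is differentiable in $\theta\in\mathbb R^d$, and the loss is the cross-entropy $\ell(\phi,z)=-\sum_k z_k\log\phi_k$. We often omit the argument $x$.

**Analytical PET Model** Given $x$, the teacher outputs
$$\Phi\sim\mathrm{Dir}\big(\varepsilon\,(p+b)\big),$$
with concentration $\varepsilon(x)>0$ and a bias $b(x)$ such that $p+b$ is a positive probability vector.

**SGD-Based Distillation** A *policy* is a measurable map $\lambda$ from inputs to $[0,1]$. It defines the target $z_\lambda:=(1-\lambda)y+\lambda\Phi$, and hence a risk and a stochastic gradient,
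$$f_\lambda(\theta):=\mathbb E\,\ell(\phi_\theta(x),z_\lambda),\qquad g_\lambda(\theta):=\nabla_\theta\,\ell(\phi_\theta(x),z_\lambda).$$
Let $\theta^*_\lambda$ minimize $f_\lambda$, and write $\Delta_\lambda(\theta):=f_\lambda(\theta)-f_\lambda(\theta^*_\lambda)$ for the excess risk. The zero policy gives the *true risk* $f_0$, with minimizer $\theta^*:=\theta^*_0$. Starting from a fixed $\theta^0$, SGD iterates
$$\theta^{t+1}=\theta^t-\alpha\,g_\lambda(\theta^t).\tag{1}$$
As in the source paper's proof, each step uses a fresh draw of $(x,y,\Phi)$, and $\mathbb E\,g_\lambda=\nabla f_\lambda$. The results also hold for i.i.d. mini-batches, since averaging preserves the mean of the gradient and cannot increase its second moment.

**Assumptions** The following conditions are imposed on the policy in use and on the zero policy, with common constants $\mu,\mathcal L>0$. The source paper also uses them for both policies.

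*AS1 (Strong quasi-convexity).* The risk $f_\lambda$ is differentiable, and for all $\theta$,
$$\langle\nabla f_\lambda(\theta),\theta-\theta^*_\lambda\rangle\ \ge\ \Delta_\lambda(\theta)+\tfrac\mu2\|\theta-\theta^*_\lambda\|^2 .$$

*AS2 (Expected smoothness).* For all $\theta$,
$$\mathbb E\|g_\lambda(\theta)-g_\lambda(\theta^*_\lambda)\|^2\le2\mathcal L\,\Delta_\lambda(\theta).$$

*AS3 (Student expressiveness).* Some $\phi_\theta$ minimizes $\mathbb E\,\ell(\phi(x),z_\lambda)$ among all maps $\phi$ from inputs to probability vectors.

The source paper further assumes that $\nabla f_\lambda$ is $L$-Lipschitz, and its theorems require $\lambda(x)\in\{0,1\}$. We need neither condition.

### 3.2 Convergence Analysis

The first proposition places the excess risk between two parabolas.

**Proposition 1.** *Under AS1 and AS2, we have $\mu\le\mathcal L$ and, for all $\theta$,*
$$\mu\|\theta-\theta^*_\lambda\|^2\ \le\ 2\Delta_\lambda(\theta)\ \le\ \mathcal L\|\theta-\theta^*_\lambda\|^2.\tag{2}$$

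The second proposition is the only place where the loss and the teacher model enter. With $J_k(x):=\nabla_\theta[\phi_\theta(x)]_k\big|_{\theta=\theta^*}$, the quantities of the source paper are
$$A:=D_{\mathrm{KL}}(p\,\|\,p+b),\qquad C:=\sum_k\frac{\|J_k\|^2}{p_k},\qquad D:=\sum_k\frac{b_k}{p_k^2}\|J_k\|^2+\varepsilon\Big\|\sum_k\frac{b_k}{p_k}J_k\Big\|^2,$$
$$B:=\frac{C+D}{\varepsilon+1},\qquad \sigma(\lambda):=\mathbb E\big[(1-\lambda)C+\lambda B\big].$$

**Proposition 2.** *Under AS3, we have $\Delta_0(\theta^*_\lambda)\le\mathbb E[\lambda A]$ and $\mathbb E\|g_\lambda(\theta^*)\|^2\le\sigma(\lambda)$.*

Together with one SGD step, these give the main result.

**Theorem 1.** *Suppose that AS1–AS3 hold and $0<\alpha\le\frac1{2\mathcal L}$. For every $t\ge0$, the iterates (1) satisfy*
$$\mathbb E\|\theta^t-\theta^*\|^2\ \le\ 2(1-\alpha\mu)^t\|\theta^0-\theta^*_\lambda\|^2+\frac{8\alpha}{\mu}\,\sigma(\lambda)+\kappa\,\mathbb E[\lambda A],\tag{3}$$
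*where*
$$\kappa:=\frac4\mu\Big(1+\frac{4\alpha\mathcal L^2}{\mu}\Big)\le\frac{12\mathcal L}{\mu^2}.$$

**Theorem 2.** *In the setting of Theorem 1, if $\nabla f_0$ is $L$-Lipschitz, then*
$$\mathbb E\big[f_0(\theta^t)-f_0(\theta^*)\big]\ \le\ L(1-\alpha\mu)^t\|\theta^0-\theta^*_\lambda\|^2+\frac{4L\alpha}{\mu}\,\sigma(\lambda)+\frac{L\kappa}{2}\,\mathbb E[\lambda A].\tag{4}$$
*Without the Lipschitz assumption, (4) holds with $\mathcal L$ in place of $L$.*

Theorems 1 and 2 of the source paper are exactly (3) and (4) with $\kappa$ replaced by
$$\kappa':=\frac{16\mathcal L}{\mu^2}\Big(1+\frac{4L\mathcal L\alpha}{\mu}\Big).$$
Since $\kappa\le12\mathcal L/\mu^2<\kappa'$, both follow, over the same range of step sizes.

### 3.3 Interpreting the Simplification

**Steps Removed** The table compares Appendix B with Appendices B.1 and B.4 of the source paper.

| Task | Source paper | This paper |
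|---|---|---|
| Distance between the minimizers | Gradient error bound, then a bound on that gradient | Left side of (2) |
| Excess distillation risk at $\theta^*$ | Lipschitz assumption and the cited descent lemma | Right side of (2), from the same chain of inequalities |
| $\alpha\mu\le1$, needed to iterate | Left implicit | Also from that chain |
| Predictions at the minimizers | Auxiliary label variable and its conditional law | Linearity of the loss in the target |
| Gradient noise | Two Jacobian calculations, a second-moment matrix, and trace identities | One linear formula and a scalar moment identity |

**Bias Coefficient** The improvement in the bound can be read from
$$\kappa'=\frac{4\mathcal L}{\mu}\cdot\frac4\mu+\frac{4L}{\mu}\cdot\frac{16\alpha\mathcal L^2}{\mu^2}\ \ge\ \frac{4\min\{L,\mathcal L\}}{\mu}\,\kappa .$$
It arises because (2) converts excess risk into distance directly. Passing through the gradient norm, as the original proof does, loses a factor $4\mathcal L/\mu$ in the squared distance.

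**Routing** The last two terms of (3) are the expectation of an affine function of $\lambda(x)$. The source paper's pointwise minimization therefore still applies, now over all soft policies. These terms are minimized by using the teacher where $\kappa A<\frac{8\alpha}{\mu}(C-B)$ and the label elsewhere. The original rule has $\kappa'$ in place of $\kappa$, so every input that it sends to the teacher is still sent there.

## 4 CONCLUSION

The SGD bound for partially expert teachers follows from a slope estimate on a line, a second-moment identity, and the standard expansion of one SGD step. Organizing the proof in this way removes one hypothesis, covers soft policies, and lowers the cost that the bound assigns to teacher bias.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI model. The proofs have not been machine-checked.

## APPENDIX

## A BASIC FACTS AND INEQUALITIES

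- **(F1)** For vectors $u$ and $v$, $\|u+v\|^2\le2\|u\|^2+2\|v\|^2$.
- **(F2)** If $a_{t+1}\le(1-\eta)a_t+N$ with $0<\eta\le1$ and $N\ge0$, then induction gives $a_t\le(1-\eta)^ta_0+N/\eta$.
- **(F3)** For probability vectors, $\ell(\phi,q)=H(q)+D_{\mathrm{KL}}(q\|\phi)$, where $H$ is the entropy. The divergence is nonnegative, is convex in $\phi$, and vanishes exactly at $\phi=q$.
- **(F4)** If $\Phi\sim\mathrm{Dir}(\varepsilon q)$ for a probability vector $q$, then $\mathbb E\,\Phi=q$ and $\mathbb E[\Phi_j\Phi_k]=(\delta_{jk}q_k+\varepsilon q_jq_k)/(\varepsilon+1)$.

## B DETAILED PROOFS

### B.1 Proof of Proposition 1

Fix a unit vector $e$ and let $h(r):=\Delta_\lambda(\theta^*_\lambda+re)\ge0$. For $r>0$,
$$\sqrt{2\mu\,h(r)}\ \le\ \frac{h(r)}r+\frac{\mu r}2\ \le\ h'(r)\ \le\ \sqrt{2\mathcal L\,h(r)}.\tag{5}$$
The first inequality is AM–GM, and the second is AS1 divided by $r$. The third is Cauchy–Schwarz and AS2, because $\nabla f_\lambda(\theta^*_\lambda)=0$ gives $h'(r)=\mathbb E\langle g_\lambda(\theta^*_\lambda+re)-g_\lambda(\theta^*_\lambda),e\rangle$.

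The second member of (5) is positive, so the last one is too, and $h(r)>0$. Dividing by $\sqrt{2h(r)}$ yields
$$\sqrt\mu\ \le\ \frac{d}{dr}\sqrt{2h(r)}\ \le\ \sqrt{\mathcal L}.$$
Thus $\mu\le\mathcal L$. Since $h(0)=0$, the mean value theorem gives $\sqrt\mu\,r\le\sqrt{2h(r)}\le\sqrt{\mathcal L}\,r$, which is (2). □

### B.2 Proof of Proposition 2

The loss is linear in the target, and $\mathbb E[z_\lambda\mid x]=p+\lambda b$. By (F3) and AS3,
$$\Delta_\lambda(\theta)=\mathbb E\,D_{\mathrm{KL}}(p+\lambda b\,\|\,\phi_\theta),$$
and likewise for the zero policy. Hence $\phi_{\theta^*_\lambda}=p+\lambda b$ and $\phi_{\theta^*}=p$ almost surely. Convexity then gives the first claim:
$$\Delta_0(\theta^*_\lambda)=\mathbb E\,D_{\mathrm{KL}}(p\,\|\,p+\lambda b)\le\mathbb E[\lambda A].$$

Let $s_k:=J_k/p_k$, the gradient of $\log[\phi_\theta]_k$ at $\theta^*$, and put $S(z):=\sum_kz_ks_k$. Then $g_\lambda(\theta^*)=-(1-\lambda)S(y)-\lambda S(\Phi)$. The outputs of the student sum to one, so $S(p)=\sum_kJ_k=0$ and $S(p+b)=S(b)$. Using (F4) with $q=p+b$ for the teacher,
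$$\mathbb E\big[\|S(y)\|^2\mid x\big]=\sum_kp_k\|s_k\|^2=C,\qquad
\mathbb E\big[\|S(\Phi)\|^2\mid x\big]=\frac{\sum_k(p_k+b_k)\|s_k\|^2+\varepsilon\|S(b)\|^2}{\varepsilon+1}=B.$$
Convexity of $\|\cdot\|^2$ gives $\mathbb E\|g_\lambda(\theta^*)\|^2\le\mathbb E[(1-\lambda)C+\lambda B]=\sigma(\lambda)$. □

### B.3 Proof of Theorem 1

Write $g=g_\lambda$, $\sigma=\sigma(\lambda)$, and $\rho=\|\theta^*_\lambda-\theta^*\|$. Apply (2) to each risk at the minimizer of the other, and use Proposition 2:
$$2\Delta_\lambda(\theta^*)\le\mathcal L\rho^2,\qquad\mu\rho^2\le2\Delta_0(\theta^*_\lambda)\le2\,\mathbb E[\lambda A].\tag{6}$$

Fix $\theta$. Two uses of (F1), followed by AS2, (6), and Proposition 2, give
$$\begin{aligned}\mathbb E\|g(\theta)\|^2&\le2\,\mathbb E\|g(\theta)-g(\theta^*_\lambda)\|^2+4\,\mathbb E\|g(\theta^*_\lambda)-g(\theta^*)\|^2+4\,\mathbb E\|g(\theta^*)\|^2\\&\le4\mathcal L\Delta_\lambda(\theta)+4\mathcal L^2\rho^2+4\sigma.\end{aligned}$$
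Expanding the square and applying AS1 to the cross term, we obtain
$$\mathbb E\|\theta-\alpha g(\theta)-\theta^*_\lambda\|^2\le(1-\alpha\mu)\|\theta-\theta^*_\lambda\|^2-2\alpha(1-2\alpha\mathcal L)\Delta_\lambda(\theta)+4\alpha^2(\mathcal L^2\rho^2+\sigma).$$
Since $\alpha\mu\le\alpha\mathcal L\le\frac12$, we may drop the middle term and, after conditioning on $\theta^t$, apply (F2) to $a_t=\mathbb E\|\theta^t-\theta^*_\lambda\|^2$. By (F1),
$$\mathbb E\|\theta^t-\theta^*\|^2\le2a_t+2\rho^2\le2(1-\alpha\mu)^ta_0+\frac{8\alpha}\mu\sigma+2\Big(1+\frac{4\alpha\mathcal L^2}\mu\Big)\rho^2.$$
By (6), the last term is at most $\kappa\,\mathbb E[\lambda A]$, which proves (3). Finally, $\alpha\mathcal L\le\frac12$ and $\mu\le\mathcal L$ give $\kappa\le4/\mu+8\mathcal L/\mu^2\le12\mathcal L/\mu^2$. □

### B.4 Proof of Theorem 2

Take $h$ as in B.1 for the zero policy. If $\nabla f_0$ is $L$-Lipschitz, then $h'(r)\le Lr$, so $\Delta_0(\theta)\le\frac L2\|\theta-\theta^*\|^2$. In any case, (2) gives this inequality with $\mathcal L$ in place of $L$. Set $\theta=\theta^t$, take expectations, and apply (3). □

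## C LIMITATIONS AND FUTURE WORK

- Like the original theorem, ours assumes fresh samples and the global conditions AS1–AS3, which general neural networks need not satisfy.
- We do not claim that $\kappa$ is optimal. The routing rule in Section 3.3 minimizes an upper bound, which need not be the same as minimizing the actual error.
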